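# Logarithmic Measurement Bounds along Regular Characteristics of a Class of Constrained Linear Time-Varying Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often the minimising player must measure the state in a linear time-varying game with convex control sets and a convex Lipschitz terminal cost. The starting point is the upper bound of Liu, Manzie, and Dower, which is built from solutions of a single-player system with a non-empty trimmed control set. If these solutions end at regular states, one schedule of $O(\log(1/\epsilon))$ measurements realises the bound to within $\epsilon$ from every initial condition. For the Euclidean cost, almost every point of every positive level set is regular. Under the Minkowski summand condition that makes the bound tight, the loss due to having only $m$ measurements therefore decays exponentially along regular characteristics. For matched box-constrained inputs, simple switches, and a locally twice continuously differentiable cost, an explicit index $\mu$ separates two regimes. If $\mu<1$, finitely many measurements attain the value exactly. If $\mu>1$, order $\log(1/\epsilon)$ measurements are necessary even when timed adaptively, whereas equally spaced measurements must number at least of order $\epsilon^{-1/2}$.

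## 1 Introduction

The value of a differential game is the cost that can be guaranteed by a player who monitors the state continuously. Liu, Manzie, and Dower [1] bound this value for a class of linear time-varying (LTV) games. Their upper bound is assembled from solutions of a single-player system, whose trimmed control set is what remains after the opponent's input has been cancelled, as in Pontryagin's first direct method [2]. Under a Minkowski summand condition, the bound is exact along the extremal solutions, called characteristics below.

In [1], the minimising player is described as having no information about the opponent's actions, and the reachable set is defined by a single control that must defeat every opposing strategy. Cancelling an input does require information, however, and a player with none need not attain the bound (see Section 6). This raises the question of how many times the minimising player must look at the state for the bound to be realised.

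For general linear games, known answers are polynomial in the accuracy. Extremal shift [3] loses $O(m^{-1/2})$ with $m$ measurements. Estimates for alternating sums and related schemes are polynomial in the step size [4], and of second order under strong convexity [5]. Stronger results are available for special models. Minimal sets of observation times were studied by Melikyan and Chernousko for encounter games such as those with simple motion [6, 7]. For planar simple motion, a faster pursuer reaches distance $\epsilon$ using $O(\log(1/\epsilon))$ samples [8, Thm 3.2], and sensing budgets are considered in [9]. Intermittent measurements in linear-quadratic games are treated in [10, 11, 12].

In this paper, an exponential rate is obtained in the setting of [1], with continuous system matrices and no smoothness or strong convexity of the control sets. The rate holds for trimmed solutions whose terminal state is *regular*. This is a pair of one-sided curvature conditions, satisfied by almost every terminal state and almost every terminal costate, respectively. The restriction cannot simply be dropped, since the loss can be of polynomial order when either condition fails. If all solutions defining the upper bound of [1] end at regular states, the bound is realised at an exponential rate from every initial condition.

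The rate is then shown to be optimal. For matched box-constrained inputs, a locally $C^2$ cost, and a characteristic with simple switches, an index $\mu$ is computed from the switching data. The loss vanishes after finitely many measurements if $\mu<1$, and lies between two decaying exponentials if $\mu>1$. The second regime occurs in the numerical example of [1]. The proofs build on extremal shift [3], variations of switching times [13], and completion of squares in linear-quadratic games [10].

Section 2 fixes the setting, and Section 3 proves the bounds on the loss. Section 4 applies them to reachability, and Section 5 summarises the resulting controller. Examples are given in Section 6.

## Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A transpose is written $P'$, and $\mathbb I_n$ is the identity. Minkowski sums and differences are written $\oplus$ and $\ominus$, and $\partial g$ is the convex subdifferential. Let $\mathbb N\doteq\{1,2,\dots\}$, $a_+\doteq\max\{a,0\}$, and $\operatorname{sgn}0\doteq0$. The positive constants $c$ and $C$ may change from line to line.

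## 2 Preliminaries

Consider the system
$$\dot\xi(s)=A(s)\xi(s)+B(s)u(s)+E(s)d(s),\quad\text{a.e. }s\in(t,T),\qquad \xi(t)=x\in\mathbb R^n,\tag{1}$$
in which $A,B,E$ are continuous on $[0,T]$. The measurable inputs $u$ of player I and $d$ of player II take values in non-empty compact convex sets $\mathbb U$ and $\mathbb D$. Player I minimises $g(\xi(T))$ and player II maximises it. The value $v(t,x)$ is the infimum of the costs that player I can guarantee with non-anticipative strategies. By Isaacs' condition, this is the value used in [1] (see [1, Rem 1]). Let $\Phi(s)$ be the state-transition matrix of $A$ from time $s$ to time $T$.

The following assumptions are those of [1]. Each result lists the ones it needs.

**Assumption 1.** $g$ is convex and Lipschitz with constant $L_g$.

**Assumption 2.** $\mathbb W(s)\doteq B(s)\mathbb U\ominus(-E(s)\mathbb D)$ is non-empty for all $s\in[0,T]$.

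**Assumption 3.** $\mathbb W(s)\oplus(-E(s)\mathbb D)=B(s)\mathbb U$ for all $s\in[0,T]$.

A *trimmed solution* is a solution of $\dot\xi^\star=A\xi^\star+\omega$ with measurable $\omega(s)\in\mathbb W(s)$. Write $\bar x\doteq\xi^\star(T)$. The solution is a *characteristic* if, for some $p\in\partial g(\bar x)$, $\omega(s)$ minimises $\langle p,\Phi(s)\,\cdot\,\rangle$ on $\mathbb W(s)$ for a.e. $s$. Given finitely many trimmed solutions $\xi^\star_{i,k}$ with $g(\xi^\star_{i,k}(T))=\gamma_k$, the upper bound of [1] is
$$\bar v(t,x)\doteq\min_k\Big\{\gamma_k+L_g\min_{\xi\in\operatorname{conv}\{\xi^\star_{i,k}(t)\}_i}\|\Phi(t)(x-\xi)\|\Big\}.\tag{2}$$
Under Assumptions 1–3, every characteristic satisfies [1, Cor 1]
$$v(t,\xi^\star(t))=g(\bar x).\tag{3}$$

### 2.1 Strategies with Finitely Many Measurements

**Definition 1.** An *$m$-measurement strategy* from $(t,x)$ is a deterministic rule of the following kind. Set $t_0\doteq t$. At time $t_j<T$, player I uses $\xi(t_0),\dots,\xi(t_j)$ to select $t_{j+1}\in(t_j,T]$ and a measurable control on $[t_j,t_{j+1})$. In every play, at most $m$ of the times $t_j$ lie in $(t,T)$. The strategy is *scheduled* if these times are fixed in advance. The infimum of $\sup_d g(\xi(T))$ over all $m$-measurement strategies is denoted by $v^{[m]}(t,x)$.

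These strategies are non-anticipative, so the *loss* $v^{[m]}-v$ is non-negative.

For $q\in\mathbb R^n$, fix a measurable selection $d_q(s)\in\arg\max_{d\in\mathbb D}\langle q,\Phi(s)E(s)d\rangle$. Given a trimmed solution, player I is said to *aim with $q$* on an interval if it applies a measurable control satisfying $Bu=\omega-Ed_q$ there. Such a control exists by the definition of $\mathbb W$ and Filippov's lemma [14, Chap 8]. While player I aims with $q$,
$$Z\doteq\Phi(\xi-\xi^\star)\quad\text{satisfies}\quad\dot Z=\Phi E(d-d_q).\tag{4}$$
The following is the classical extremal shift estimate [3].

**Lemma 1.** Let Assumption 2 hold and let $\xi^\star$ be a trimmed solution on $[t,T]$. From $(t,\xi^\star(t))$, $m$ equally spaced measurements allow player I to guarantee $\|\xi(T)-\xi^\star(T)\|\le C_0/\sqrt{m+1}$, in which $C_0\doteq T\operatorname{diam}(\mathbb D)\max_s\|\Phi(s)E(s)\|$.

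*Proof.* Aim with $Z(t_j)$ on $[t_j,t_{j+1})$. The increment $e$ of $Z$ satisfies $\langle Z(t_j),e\rangle\le0$ and $\|e\|\le C_0/(m+1)$. Hence $\|Z\|^2$ grows by at most $C_0^2/(m+1)^2$ in each of the $m+1$ steps. ∎

### 2.2 Regular Terminal States

Given $p\in\mathbb R^n$ and an interval $I\subseteq[0,T]$, define
$$\mathcal Z_I\doteq\Big\{\int_I\Phi E(d-d_p)\,ds\ \Big|\ d:I\to\mathbb D\text{ measurable}\Big\}.$$
This set is compact and convex [14, Chap 8], and is Lipschitz in the endpoints of $I$ for the Hausdorff distance. It contains $0$, increases with $I$, and lies in the half-space $\langle p,z\rangle\le0$.

**Definition 2.** A state $\bar x$ is *regular* if there exist $p\in\partial g(\bar x)\setminus\{0\}$ and $L,M>0$ such that
$$g(\bar x+z)\le g(\bar x)+\langle p,z\rangle+\tfrac L2\|z\|^2,\quad\forall z\in\mathbb R^n,\tag{5}$$
$$\|z\|^2\le-2M\langle p,z\rangle,\quad\forall z\in\mathcal Z_{[0,T]}.\tag{6}$$

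**Lemma 2.** Let Assumption 1 hold.

(a) Condition (5) holds, with $p=\nabla g(\bar x)$ and some $L$, at almost every $\bar x$ and at every $\bar x$ near which $g$ is $C^2$.

(b) Condition (6) holds, with some $M$, for every $p$ outside a Lebesgue-null cone that does not depend on $g$.

(c) If $g=\|\cdot\|$, almost every point of every sphere $\|\bar x\|=\gamma>0$ is regular, with $L=1/\gamma$.

*Proof.* By Alexandrov's theorem [15, Sec 6.4], a convex function $f:\mathbb R^n\to\mathbb R$ has a second-order Taylor expansion at almost every point $a$. If $f$ is also Lipschitz, such an expansion yields
$$f(a+w)\le f(a)+\langle\nabla f(a),w\rangle+C\|w\|^2,\quad\forall w\in\mathbb R^n.$$
Taking $f=g$ gives (a).

Next, take $f(q)=\int_0^T\max_{d\in\mathbb D}\langle q,\Phi Ed\rangle\,ds$, whose gradient at $p$ is $\int_0^T\Phi Ed_p\,ds$ whenever it exists. For almost every $p$ there is then an $M$ such that $\langle p+w,z\rangle\le\frac M2\|w\|^2$ for all $w$ and all $z\in\mathcal Z_{[0,T]}$. Selecting $w=z/M$ gives (6). The existence of $M$ is unaffected by positive scaling of $p$, so (b) holds.

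Assertion (c) follows from (b) and the inequality $\|\bar x+z\|\le(\|\bar x+z\|^2+\gamma^2)/(2\gamma)$. ∎

## 3 Main Results

An upper bound for the loss is constructed first, for general control sets. Its sharpness is then examined for box-constrained inputs.

### 3.1 Upper-bounding the Loss

Fix a trimmed solution with regular terminal state, let $p,L,M$ be as in Definition 2, and fix $J\in\mathbb N$. Define
$$K\doteq\max\{1,nLM\},\qquad\theta\doteq\frac{2^{-13}}{K},\qquad\eta\doteq\frac{\theta\|p\|^2}{4^JL},$$
$$\Gamma_I(R)\doteq\max_{z\in\mathcal Z_I}\{\langle p,z\rangle+R\|z\|\},\qquad R\ge0.$$
The function $\Gamma_I$ is convex and non-decreasing, with $\Gamma_I(0)=0$. It bounds what player II can gain on $I$ when the costate is displaced by at most $R$. These gains remain summable even though the worst displacement may differ between intervals.

**Lemma 3.** Let (6) hold. For finitely many intervals $I_l$ with disjoint interiors, $\sum_l\Gamma_{I_l}(R)\le3nMR^2$ for all $R\ge0$.

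*Proof.* Let $z_l$ attain $\Gamma_{I_l}(R)$. The sum of any subfamily of the $z_l$ lies in $\mathcal Z_{[0,T]}$. By (6), for every $w$,
$$\sum_l\langle p+w,z_l\rangle_+\le\max_{z\in\mathcal Z_{[0,T]}}\langle p+w,z\rangle\le\tfrac M2\|w\|^2.$$
Set $w=RX$ with $X$ a standard Gaussian vector, and write $\langle X,z_l\rangle=\|z_l\|N_l$ with $N_l$ standard normal. Since $\langle p,z_l\rangle\le0$, the $l$th term is at least $N_l\Gamma_{I_l}(R)$ on the event $N_l\ge1$. The assertion follows by taking expectations, as $\mathbb E[N_l\mathbf 1_{N_l\ge1}]=(2\pi e)^{-1/2}>1/6$. ∎

Call an interval $I$ *short* if
$$L\|z\|^2\le\theta\big(\eta-\langle p,z\rangle\big),\quad\forall z\in\mathcal Z_I.\tag{7}$$
Every subinterval of a short interval is short.

**Lemma 4.** Let (6) hold. Then $[0,T]$ can be divided into $m+1$ short intervals with $m\le48KJ/\theta$.

*Proof.* The function $b\mapsto\max_{z\in\mathcal Z_{[a,b]}}\{L\|z\|^2+\theta\langle p,z\rangle\}$ is continuous and non-decreasing, and vanishes at $b=a$. Starting from $0$, select successive short intervals of maximal length. Each interval $I$ that ends before $T$ admits some $z\in\mathcal Z_I$ with equality in (7).

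Let $\ell\doteq\|z\|$ and $\ell_0\doteq\sqrt{\theta\eta/L}=2^{-J}\theta\|p\|/L$. The equality gives $\ell_0^2\le\ell^2\le\ell_0^2+2^J\ell_0\ell$, so $\ell_0\le\ell<2^{J+1}\ell_0$. Thus $\ell\in[\rho,2\rho)$ for one of the $J+1$ numbers $\rho=\ell_0,2\ell_0,\dots,2^J\ell_0$. For $R\doteq4L\rho/\theta$, the equality also gives
$$\Gamma_I(R)\ge R\ell-\frac{L\ell^2}{\theta}\ge\frac{R\ell}2\ge\frac{\theta R^2}{8L}.$$
By Lemma 3, each $\rho$ occurs for at most $24K/\theta$ intervals. The construction therefore terminates, with $m\le24K(J+1)/\theta$. ∎

**Lemma 5.** Let Assumption 2 hold, and let player I aim with $q=p+w$ on a short interval $I$. For every $d$, the increment $e$ of $Z$ over $I$ satisfies
$$\langle q,e\rangle+L\|e\|^2\le4\theta\big(\Gamma_I(2\|w\|)+\eta\big).$$

*Proof.* By (4), $e=z-\hat z$, in which $z,\hat z\in\mathcal Z_I$ correspond to $d$ and $d_q$. Since $\hat z$ maximises $\langle q,\cdot\rangle$ on $\mathcal Z_I$, both $\langle q,\hat z\rangle$ and $\varrho\doteq-\langle q,e\rangle$ are non-negative. Let $\Gamma\doteq\Gamma_I(2\|w\|)$. The identity $-p=(p+2w)-2q$ yields
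$$-\langle p,\hat z\rangle\le\Gamma,\qquad-\langle p,z\rangle\le\Gamma+2\varrho.$$
By (7),
$$L\|e\|^2\le2L\|z\|^2+2L\|\hat z\|^2\le4\theta(\eta+\Gamma+\varrho).$$
The assertion follows as $4\theta\le1$. ∎

The terms $\Gamma_I$ in Lemma 5 need not be small. They are absorbed by adding all future terms of this kind to the potential that determines the aim.

**Theorem 1.** Let Assumptions 1–2 hold and let $\xi^\star$ be a trimmed solution on $[0,T]$ with regular terminal state $\bar x$. For each $J\in\mathbb N$, there is a set of at most $2^{19}K^2J$ times with the following property. For every $t\in[0,T]$, a scheduled strategy from $(t,\xi^\star(t))$ that measures only at these times guarantees
$$g(\xi(T))\le g(\bar x)+2^{-J}\|p\|^2/L.\tag{8}$$

*Proof.* Use the division points of Lemma 4, of which there are at most $48\cdot2^{13}K^2J$. Intersecting the intervals with $[t,T]$ gives short intervals $I_j=[t_j,t_{j+1}]$, $j=0,\dots,m$. For $j=0,\dots,m+1$, define
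$$\psi_j(R)\doteq\sum_{l=j}^m\Gamma_{I_l}(R),\qquad\varphi_j(r)\doteq\frac{\psi_j(12Lr)}{r},$$
$$V_j(Z)\doteq\langle p,Z\rangle+\tfrac L2\|Z\|^2+4\theta\int_0^{\|Z\|}\varphi_j(r)\,dr.$$

*Subclaim (a): $\nabla V_j$ is $2L$-Lipschitz and $\nabla V_j(0)=p$.* The function $\psi_j$ is convex, and $0\le\psi_j(R)\le3nMR^2$ by Lemma 3. Hence $\varphi_j$ is non-decreasing and locally Lipschitz on $(0,\infty)$, with $0\le\varphi_j(r)/r\le432KL$. Convexity also gives, for a.e. $r$,
$$0\le\frac{d\varphi_j}{dr}(r)\le\frac{12L}{r}\frac{d\psi_j}{dR}(12Lr)\le\frac{\psi_j(24Lr)}{r^2}\le1728KL.$$
The integral in $V_j$ has gradient $\varphi_j(\|Z\|)Z/\|Z\|$, extended by zero at the origin. The eigenvalues of its Hessian are $d\varphi_j/dr$ and $\varphi_j/r$, so this gradient is $1728KL$-Lipschitz. Since $4\theta\cdot1728K<1$, subclaim (a) holds.

*Subclaim (b): $V_j(Z)-V_{j+1}(Z)\ge4\theta\,\Gamma_{I_j}(4L\|Z\|)$.* The left side equals $4\theta\int_0^{\|Z\|}\Gamma_{I_j}(12Lr)\,dr/r$. Restrict the integral to $r\ge\|Z\|/3$, and use monotonicity of $\Gamma_{I_j}$ and $\ln3>1$.

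Now let $Z_j\doteq Z(t_j)$, and let player I aim with $q_j\doteq\nabla V_{j+1}(Z_j)$ on $I_j$. By subclaim (a), $\|q_j-p\|\le2L\|Z_j\|$. With $e\doteq Z_{j+1}-Z_j$, subclaim (a), Lemma 5, and subclaim (b) give, in turn,
$$\begin{aligned}V_{j+1}(Z_{j+1})&\le V_{j+1}(Z_j)+\langle q_j,e\rangle+L\|e\|^2\\&\le V_{j+1}(Z_j)+4\theta\,\Gamma_{I_j}(4L\|Z_j\|)+4\theta\eta\\&\le V_j(Z_j)+4\theta\eta.\end{aligned}$$
Note that $Z_0=0$, $\psi_{m+1}=0$, and $Z_{m+1}=\xi(T)-\bar x$. By (5) and $m+1\le64KJ/\theta$,
$$g(\xi(T))-g(\bar x)\le V_{m+1}(Z_{m+1})\le4\theta\eta(m+1)\le2^{-5}J4^{-J}\|p\|^2/L,$$
which implies (8). ∎

**Corollary 1.** Let Assumptions 1–3 hold and let $\xi^\star$ be a characteristic with regular terminal state. For all $t\in[0,T]$ and $m\ge2^{19}K^2$,
$$0\le v^{[m]}(t,\xi^\star(t))-v(t,\xi^\star(t))\le\frac{2\|p\|^2}{L}\,2^{-m/(2^{19}K^2)}.$$

*Proof.* Apply (3) and Theorem 1 with $J=\lfloor m/(2^{19}K^2)\rfloor$. ∎

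### 3.2 Lower-bounding the Loss

The following is an instance of the aligned zonotopes in [1, Rem 2].

**Assumption 4.** $\mathbb U=\mathbb D=[-1,1]^r$, and (1) has the form
$$\dot\xi=A(s)\xi+\sum_{i=1}^rb_i(s)\big(u_i+\kappa_i(s)d_i\big),$$
in which each $b_i$ is $C^1$ and each $\kappa_i:[0,T]\to[0,1]$ is continuous.

Here $\mathbb W(s)$ is the sum of the segments $(1-\kappa_i(s))[-b_i(s),b_i(s)]$, so Assumptions 2–3 hold. Let $\beta_i\doteq\Phi b_i$ and $\sigma_i^q\doteq\langle q,\beta_i\rangle$. A characteristic with data $(\bar x,p)$ has switching functions $\sigma_i\doteq\sigma_i^p$.

**Definition 3.** A characteristic on $[0,T]$ is *simple* if $g$ is $C^2$ near $\bar x$, every zero of every $\sigma_i$ lies in $(0,T)$ and satisfies $\dot\sigma_i\ne0$, and no two switching functions vanish at the same time.

Let $\tau_1<\dots<\tau_S$ be these zeros, with $\sigma_{i_j}(\tau_j)=0$, and set
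$$\hat b_j\doteq\beta_{i_j}(\tau_j),\qquad\hat\kappa_j\doteq\kappa_{i_j}(\tau_j),\qquad a_j\doteq|\dot\sigma_{i_j}(\tau_j)|,\qquad Q\doteq\nabla^2g(\bar x).$$
For $j=0,\dots,S$, define
$$R_j\doteq\sum_{l>j}\frac{2(1-\hat\kappa_l)}{a_l}\hat b_l\hat b_l',\qquad P_j\doteq Q(\mathbb I_n+R_jQ)^{-1}.$$
As $Q$ and $R_j$ are positive semidefinite, the inverse exists and $P_j$ is symmetric and positive semidefinite. The *index* of the characteristic is
$$\mu\doteq\max_{1\le j\le S}\mu_j,\qquad\mu_j\doteq\frac{2\hat\kappa_j}{a_j}\hat b_j'P_j\hat b_j,\tag{9}$$
with $\mu\doteq0$ if $S=0$. Informally, $\mu_j>1$ means that player II can postpone the $j$th optimal switch faster than time passes.

**Theorem 2.** Let Assumptions 1 and 4 hold, let $\xi^\star$ be a simple characteristic, and let $\varepsilon_m\doteq v^{[m]}(0,\xi^\star(0))-v(0,\xi^\star(0))$.

(a) If $\mu>1$, there exist $c,C>0$ such that $e^{-Cm}\le\varepsilon_m\le e^{-cm}$ for all large $m$. Moreover, for all large $m$, every strategy with $m$ equally spaced measurements loses at least $c/m^2$.

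(b) If $\mu<1$, then $\varepsilon_m=0$ for all large $m$.

*Proof.* The characteristic is generated by $u_i^\star\doteq-\operatorname{sgn}\sigma_i$ and $d^\star\doteq-u^\star$. In any play from $(0,\xi^\star(0))$, $Z=e_u+e_d$, in which
$$e_u(s)\doteq\sum_i\int_0^s\beta_i(u_i-u_i^\star),\qquad e_d(s)\doteq\sum_i\int_0^s\kappa_i\beta_i(d_i-d_i^\star).$$
These satisfy
$$\langle p,e_u(s)\rangle=\sum_i\int_0^s|\sigma_i||u_i-u_i^\star|,\qquad G(s)\doteq-\langle p,e_d(s)\rangle=\sum_i\int_0^s\kappa_i|\sigma_i||d_i-d_i^\star|.\tag{10}$$
The elementary estimates near switching times that are needed below are collected in Lemma 6 in the appendix.

**Assertion (a).** By Lemma 2(a), Lemma 6(a), and (10), $\bar x$ is regular. The upper bound then follows from Corollary 1. For the lower bounds, fix $j$ and $\alpha\in(0,\frac12)$ with $(1-2\alpha)^2\mu_j>1$.

*Subclaim (i): There exist $c,h_0>0$ with the following property. Suppose a strategy guarantees $g(\bar x)+\epsilon$ and, against $d^\star$, takes no measurement in $(\tau_j+\alpha h,\tau_j+h)$ for some $h\in(0,h_0]$. Then $\epsilon\ge ch^2$.*

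Against $d^\star$, convexity of $g$ gives $\langle p,e_u(T)\rangle\le\epsilon$. By (10) and Lemma 6(a),
$$\langle p,e_u(\tau_j+h)\rangle\ge0,\qquad\|e_u(\tau_j+h)\|\le C\sqrt\epsilon.\tag{11}$$
Define
$$\zeta\doteq(\mathbb I_n+R_jQ)^{-1}\hat b_j,\qquad\chi\doteq\hat b_j'P_j\hat b_j>0,\qquad\delta\doteq-\frac{h\,\dot\sigma_{i_j}(\tau_j)}{2\chi}.$$
Let $q\doteq\nabla g(\bar x+\delta\zeta)$, so that $w\doteq q-p=\delta Q\zeta+o(h)$. Since $\hat b_j=\zeta+R_jQ\zeta$,
$$\langle w,\hat b_j\rangle=\delta\chi+o(h),\qquad\delta^2\zeta'Q\zeta+w'R_jw=\delta^2\chi+o(h^2).\tag{12}$$
Let $\Lambda_l$ be the intervals of Lemma 6(b) on which $\sigma^q_{i_l}$ and $\sigma_{i_l}$ have opposite signs. By (12), $\Lambda_j=(\tau_j,\tau_j+h/2+o(h))$.

Now let player II use $d^\star$ until time $\tau_j+\alpha h$, and $d_i=\operatorname{sgn}\sigma_i^q$ afterwards. Player I does not observe the change before $\tau_j+h$, so (11) remains valid. After that time, $\sigma_i^q(u_i-u_i^\star)$ is non-negative a.e., except in channel $i_l$ on $\Lambda_l$ for $l>j$, where it is at least $-2|\sigma_{i_l}^q|$. By Lemma 6(b),
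$$\langle q,e_u(T)\rangle\ge-Ch\sqrt\epsilon-\sum_{l>j}\frac{\langle w,\hat b_l\rangle^2}{a_l}-o(h^2).$$
Player II collects $2\kappa_i|\sigma_i^q|$ on these same intervals and on the part of $\Lambda_j$ after $\tau_j+\alpha h$. Hence
$$\langle q,e_d(T)\rangle=(1-2\alpha)^2\frac{\hat\kappa_j\delta^2\chi^2}{a_j}+\sum_{l>j}\frac{\hat\kappa_l\langle w,\hat b_l\rangle^2}{a_l}+o(h^2).$$
The hyperplane supporting $g$ at $\bar x+\delta\zeta$ yields
$$g(\xi(T))\ge g(\bar x)-\tfrac12\delta^2\zeta'Q\zeta+\langle q,Z(T)\rangle-o(h^2).$$
Combining the last three estimates with (12),
$$\epsilon\ge\tfrac12\delta^2\chi\big[(1-2\alpha)^2\mu_j-1\big]-Ch\sqrt\epsilon-o(h^2).$$
The constant and the remainder do not depend on the strategy, and $\delta^2$ is a fixed positive multiple of $h^2$. Subclaim (i) follows.

The $m+1$ intervals in subclaim (i) with $h=h_0,\alpha h_0,\dots,\alpha^mh_0$ are disjoint, so one of them contains no measurement in the play against $d^\star$. Thus $\varepsilon_m\ge ch_0^2\alpha^{2m}$. If the measurements have spacing $\Delta=T/(m+1)\le h_0$, the two intervals with $h=\Delta$ and $h=\alpha\Delta$ contain at most one measurement between them. The loss is then at least $c\alpha^2\Delta^2$.

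**Assertion (b).** If $S\ge1$, fix $0=s_0<\tau_1<s_1<\dots<\tau_S<s_S=T$ and write $Z_j\doteq Z(s_j)$. Consider the *local rule*
$$u_i=-\operatorname{sgn}\sigma_i^{p+w_j}\ \text{ on }[s_{j-1},s_j),\qquad w_j\doteq P_{j-1}Z_{j-1}.$$
If $S=0$, the local rule is $u=u^\star$.

*Subclaim (ii): There exist $c_1,\epsilon_1>0$ such that, under the local rule, $G(T)\le\epsilon_1$ implies $g(\xi(T))\le g(\bar x)-c_1G(T)$.*

Write $G\doteq G(T)$. If $S=0$, then $\|Z(T)\|\le CG$ and $\langle p,Z(T)\rangle=-G$, so the subclaim follows from (5).

Suppose $S\ge1$. By Lemma 6(a)–(b), $\|Z_j\|\le C\|Z_{j-1}\|+C\sqrt G$, so every $Z_j$ is $O(\sqrt G)$. Let $\nu_j\doteq\langle w_j,\hat b_j\rangle$, and let $y_j$ be as in Lemma 6(c). By Lemma 6(b)–(c) and Taylor's theorem, uniformly in $d$ as $G\to0$,
$$Z_j=Z_{j-1}+\frac{2}{a_j}(\hat\kappa_jy_j-\nu_j)\hat b_j+o(\sqrt G),\tag{13}$$
$$g(\xi(T))-g(\bar x)=\sum_j\frac{\nu_j^2}{a_j}-G+\tfrac12Z_S'P_SZ_S+o(G).\tag{14}$$
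Let $\tilde Z\doteq Z_{j-1}-2a_j^{-1}(1-\hat\kappa_j)\nu_j\hat b_j$. Then
$$\tilde Z=(\mathbb I_n+R_jQ)(\mathbb I_n+R_{j-1}Q)^{-1}Z_{j-1},$$
so $P_j\tilde Z=w_j$. By (13), $Z_j=\tilde Z+2a_j^{-1}\hat\kappa_j(y_j-\nu_j)\hat b_j+o(\sqrt G)$. Expanding the quadratic form gives
$$\tfrac12Z_j'P_jZ_j-\tfrac12Z_{j-1}'P_{j-1}Z_{j-1}+\frac{\nu_j^2}{a_j}=\frac{\hat\kappa_j}{a_j}\big[y_j^2-(1-\mu_j)(y_j-\nu_j)^2\big]+o(G).$$
Summing over $j$ and substituting into (14),
$$g(\xi(T))-g(\bar x)=-G+\sum_j\frac{\hat\kappa_j}{a_j}y_j^2-\sum_j\frac{\hat\kappa_j}{a_j}(1-\mu_j)(y_j-\nu_j)^2+o(G).\tag{15}$$
By (13), $\nu_j$ is a fixed linear function of $y_1,\dots,y_{j-1}$ up to $o(\sqrt G)$. On the indices with $\hat\kappa_j>0$, the resulting linear map $y\mapsto y-\nu$ is triangular with unit diagonal, and hence invertible. Since $\mu<1$, there is therefore $c_1\in(0,\frac12]$ such that the second sum in (15) is at least $2c_1$ times the first, up to $o(G)$. The first sum is at most $G+o(G)$ by Lemma 6(c). The right side of (15) is thus at most $-2c_1G+o(G)$, which gives subclaim (ii).

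*Subclaim (iii): There exists $C_1\ge1$ such that, if player I follows the local rule and $d=-u$ after some time $s$, then $G(T)\le C_1G(s)$.*

After time $s$, $|d_i-d_i^\star|=|u_i-u_i^\star|$. Lemma 6(a)–(b) therefore gives
$$\|Z_j\|\le C\|Z_{j-1}\|+C\sqrt{G(s)},\qquad G(T)\le G(s)+C\sum_j\|Z_{j-1}\|^2,$$
with $C$ independent of $s$ and $d$. The subclaim follows by induction from $Z_0=0$.

Finally, let $\epsilon_0\doteq\epsilon_1/(2C_1)$. Fix a finite grid that contains $0$, $T$, and every $s_j$, and is so fine that $G$ can grow by at most $\epsilon_0$ between consecutive grid times. Player I follows the local rule and measures on this grid. Each measurement reveals $G(s)=\langle p,e_u(s)-Z(s)\rangle$. If no measurement shows $G(s)>\epsilon_0$, then $G(T)\le2\epsilon_0\le\epsilon_1$, and subclaim (ii) gives $g(\xi(T))\le g(\bar x)$.

Otherwise, let $s$ be the first measurement time with $G(s)>\epsilon_0$, so that $G(s)\le2\epsilon_0$. Player I computes the continuation that would result from the local rule with $d=-u$. This is a trimmed solution from the current state. By subclaims (ii)–(iii), its terminal cost is at most $g(\bar x)-c_1\epsilon_0$. Player I tracks it using Lemma 1 with $m'$ further measurements, in which $L_gC_0/\sqrt{m'+1}\le c_1\epsilon_0$. Again $g(\xi(T))\le g(\bar x)$. The number of measurements is bounded independently of $d$, so assertion (b) follows from (3). ∎

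## 4 Application: Reachability Analysis

The sublevel sets of $\bar v$ are used in [1] as inner-approximations of backwards reachable sets. Theorem 1 concerns a single solution, but linearity extends it to the whole bound.

**Corollary 2.** Let Assumptions 1–2 hold, and let every solution defining $\bar v$ in (2) have a regular terminal state. There exists $C>0$ such that, for each $\epsilon\in(0,\frac12]$, one set of at most $C\log(1/\epsilon)$ measurement times allows player I to guarantee
$$g(\xi(T))\le\bar v(t,x)+\epsilon$$
from every $(t,x)\in[0,T]\times\mathbb R^n$. In particular, with these measurements, every state satisfying $\bar v(t,x)\le\gamma$ can be steered to $\{g\le\gamma+\epsilon\}$.

*Proof.* Apply Theorem 1 with accuracy $\epsilon$ to each $\xi^\star_{i,k}$, and take the union of the schedules. Given $(t,x)$, let $k$ and the convex weights $\alpha_i$ attain the minima in (2).

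Consider copies $\xi_i$ of (1) that start at $\xi^\star_{i,k}(t)$, use the controls $u_i$ of Theorem 1, and are all driven by the true $d$. A measurement of $\xi(s)$ reveals $\int_t^s\Phi Ed$, and hence every $\xi_i(s)$. Player I can therefore apply $u=\sum_i\alpha_iu_i$, which yields
$$\xi(T)=\sum_i\alpha_i\xi_i(T)+\Phi(t)\Big(x-\sum_i\alpha_i\xi^\star_{i,k}(t)\Big).$$
Since $g(\xi_i(T))\le\gamma_k+\epsilon$, the assertion follows from Assumption 1. ∎

In general, a null set of terminal states may correspond to a set of initial states of positive measure. This does not happen under the following normality condition, which for time-invariant systems says that each pair $(A,b_i)$ is controllable.

**Corollary 3.** Let Assumption 4 hold with $A,b_i,\kappa_i$ analytic on a neighbourhood of $[0,T]$, and let $g=\|\cdot\|$. Suppose that no $\sigma_i^q$ with $q\ne0$ vanishes identically. Then, for almost every $x$ with $v(0,x)>0$, the loss $v^{[m]}(0,x)-v(0,x)$ is $O(e^{-cm})$ for some $c=c(x)>0$.

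*Proof.* The characteristic ending at $\bar x\ne0$ is unique and starts at
$$\Theta(\bar x)\doteq\Phi(0)^{-1}\Big(\bar x+\sum_i\int_0^T(1-\kappa_i)\beta_i\operatorname{sgn}\langle\bar x,\beta_i\rangle\,ds\Big).$$
Let $v(0,x)>0$, and let $\bar x$ have least norm among the terminal states of trimmed solutions from $x$. By Lemma 1, $\|\bar x\|\ge v(0,x)>0$. By convexity, $\bar x$ minimises $\langle\bar x,\cdot\rangle$ over those terminal states, so $x=\Theta(\bar x)$.

The following facts about the o-minimal structure $\mathbb R_{\rm an}$ are used [16]. A definable family of subsets of $\mathbb R$ has uniformly boundedly many components. The domain of a definable map splits into finitely many $C^1$ submanifolds on each of which the map is $C^1$.

By the first fact, the integrals in $\Theta$ are sums of boundedly many values of analytic primitives at definable endpoints, so $\Theta$ is definable. By the second, $\Theta$ maps null sets to null sets. The assertion now follows from Lemma 2(c) and Corollary 1. ∎

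## 5 An Algorithmic Procedure

The strategy of Theorem 1 separates into an offline stage and an online stage.

**Algorithm 1** (Realising a trimmed solution).

1. Offline, select $J\in\mathbb N$ with $2^{-J}\|p\|^2/L\le\epsilon$.
2. Offline, divide the horizon into successive maximal intervals satisfying (7), and form the functions $\psi_j$.
3. Online, measure $Z_j=\Phi(t_j)(\xi(t_j)-\xi^\star(t_j))$ at time $t_j$. Until time $t_{j+1}$, aim with
$$q_j=p+\Big(L+4\theta\,\frac{\psi_{j+1}(12L\|Z_j\|)}{\|Z_j\|^2}\Big)Z_j,$$
or with $q_j=p$ if $Z_j=0$.

The controller is thus an extremal shift rule whose gain lies between $L$ and $2L$ and depends on the size of the error. Evaluating (7) and $\Gamma_I$ involves maximising a convex function, so no claim is made about computational cost. The numerical constants have not been optimised.

## 6 Examples

Throughout this section, $g=\|\cdot\|$. For a simple characteristic ending on the level $\gamma>0$, $Q=(\mathbb I_n-pp')/\gamma$ and every $\hat b_j$ is orthogonal to $p$. Hence (9) becomes
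$$\mu_j=\frac{2\hat\kappa_j}{a_j}\hat b_j'(\gamma\mathbb I_n+R_j)^{-1}\hat b_j.\tag{16}$$

**The double integrator.** Let $\dot\xi_1=\xi_2$ and $\dot\xi_2=u+\kappa d$, with $\kappa\in(0,1]$. A characteristic that switches at time $T-\varsigma\in(0,T)$ has $\hat b_1=(\varsigma,1)'$ and $a_1=(1+\varsigma^2)^{-1/2}$. By Theorem 2 and (16), finitely many measurements are lossless if
$$\gamma>2\kappa(1+\varsigma^2)^{3/2}.$$
If the opposite strict inequality holds, order $\log(1/\epsilon)$ measurements are necessary and sufficient.

**The example of [1].** Here $T=1.5$ and
$$\dot\xi_1=\xi_2,\qquad\dot\xi_2=-(4+2\cos2s)\xi_1+\xi_3+u_1+\kappa_1(s)d_1,\qquad\dot\xi_3=u_2,$$
with $\kappa_1(s)=\frac12+\frac12\sin(\pi s/2)$ and $\kappa_2=0$. The switching functions satisfy
$$\ddot\sigma_1=-(4+2\cos2s)\sigma_1,\qquad\dot\sigma_2=-\sigma_1,\qquad(\sigma_1,\dot\sigma_1,\sigma_2)(T)=(p_2,-p_1,p_3).$$
For almost every $(p_1,p_2)$, the zeros of $\sigma_1$ are simple and interior. The characteristic is then simple for all but finitely many $p_3$. Simple characteristics therefore correspond to an open set of directions $p$ of full measure.

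Let $p$ approach a unit vector with $p_2=0$ and $p_1p_3\ne0$, from the side $p_1p_2<0$. The last switch then belongs to $\sigma_1$ and tends to $T$. By (16),
$$\mu_S\to\frac{2\kappa_1(T)}{\gamma|p_1|}>\frac{1.7}{\gamma}.$$
Each of the positive levels $0.3,0.6,0.9,1.2$ used in [1] thus contains a non-empty relatively open set of terminal states to which Theorem 2(a) applies.

**Non-regular terminal states.** Let $\dot\xi_1=u+d$ and $\dot\xi_2=0$, with $|u|,|d|\le1$, and let $x=(0,\gamma)'$ with $\gamma\ge0$. The constant solution is a characteristic, so $v(0,x)=\gamma$.

Given an $m$-measurement strategy, let $d=-u$ except on the first interval between measurements whose length is at least $T/(m+1)$. On that interval, let $d$ be the constant $\pm1$ whose sign agrees with the integral of $u$. Then $|\xi_1(T)|\ge T/(m+1)$, so
$$v^{[m]}(0,x)\ge\sqrt{\gamma^2+T^2/(m+1)^2}.$$
If $\gamma>0$, then (5) holds, (6) fails, and the loss is at least of order $m^{-2}$. If $\gamma=0$, then (6) holds with $p=(1,0)'$, (5) fails, and the loss is at least of order $m^{-1}$. Neither condition can therefore be omitted from Theorem 1.

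The case $m=0$ also shows that the sublevel sets of $v$ describe reachability by strategies. They need not describe reachability by one control that is fixed against all opponents.

## 7 Conclusion

When its defining solutions end at regular states, the upper bound of [1] can be realised to accuracy $\epsilon$ with logarithmically many measurements at times fixed in advance. For simple characteristics of matched box-constrained systems, this order is optimal if $\mu>1$, and finitely many measurements attain the value if $\mu<1$. The critical case $\mu=1$ and the optimal dependence of the rate on the state dimension remain open.

## Appendix A: Supplementary Results

**Lemma 6.** Let Assumption 4 hold and fix a simple characteristic.

(a) For all measurable $f_i:[0,T]\to[0,2]$,
$$\sum_i\int_0^Tf_i\le C\Big(\sum_i\int_0^T|\sigma_i|f_i\Big)^{1/2}.$$

(b) Let $q=p+w$. The set $\{\sigma_i^q\sigma_i\le0\}$ has measure at most $C\|w\|$, and $|\sigma_i|\le C\|w\|$ on it. For small $w$, the inequality $\sigma_i^q\sigma_i<0$ holds exactly on possibly empty intervals $\Lambda_j$, one in channel $i_j$ for each $j$. The endpoints of $\Lambda_j$ are $\tau_j$ and
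$$\tau_j-\langle w,\hat b_j\rangle/\dot\sigma_{i_j}(\tau_j)+o(\|w\|).$$
On $\Lambda_j$,
$$\sigma_{i_j}^q(s)=\langle w,\hat b_j\rangle+\dot\sigma_{i_j}(\tau_j)(s-\tau_j)+o(\|w\|).$$
The integrals of $|\sigma_{i_j}|$ and $|\sigma^q_{i_j}|$ over $\Lambda_j$ both equal $\langle w,\hat b_j\rangle^2/(2a_j)+o(\|w\|^2)$.

(c) Let $S\ge1$, and let $s_j$, $e_d$, and $G=G(T)$ be as in the proof of Theorem 2. For each $d$, there are numbers $y_j$, with $y_j=0$ if $\hat\kappa_j=0$, such that, uniformly in $d$ as $G\to0$,
$$e_d(s_j)-e_d(s_{j-1})=\frac{2\hat\kappa_j}{a_j}y_j\hat b_j+o(\sqrt G),\qquad\sum_j\frac{\hat\kappa_j}{a_j}y_j^2\le G+o(G).$$

*Proof.* **Assertion (a).** As the zeros are simple, $\{|\sigma_i|\le\delta\}$ has measure at most $C\delta$ for all $\delta>0$. Hence $\int f_i\le2C\delta+\delta^{-1}\int|\sigma_i|f_i$. Sum over $i$ and optimise in $\delta$.

**Assertion (b).** If $\sigma_i^q\sigma_i\le0$, then $|\sigma_i|\le|\sigma_i^q-\sigma_i|\le C\|w\|$, which gives the first statement. For small $w$, the implicit function theorem shows that each simple zero persists, with the stated expansion, and no other zero appears. Near $\tau_j$, the functions $\sigma_{i_j}$ and $\sigma^q_{i_j}$ may be replaced by their first-order expansions. Each integral is then the area of a triangle with height $|\langle w,\hat b_j\rangle|$ and base $|\langle w,\hat b_j\rangle|/a_j$, up to $o(\|w\|^2)$.

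**Assertion (c).** If $G=0$, then $e_d=0$ and $y=0$ may be taken. Otherwise, let $f_i\doteq\kappa_i(d_i-d_i^\star)$, and attach to channel $i_j$ the window $|s-\tau_j|\le G^{1/4}$. Let $\zeta_j$ and $G_j$ be the integrals of $f_{i_j}$ and $|\sigma_{i_j}f_{i_j}|$ over this window.

Outside the windows of channel $i$, $|\sigma_i|\ge cG^{1/4}$, so the integral of $|f_i|$ there is $O(G^{3/4})$. Inside the $j$th window, $\beta_{i_j}=\hat b_j+o(1)$, and the integral of $|f_{i_j}|$ is $O(\sqrt G)$ by (a). Thus
$$e_d(s_j)-e_d(s_{j-1})=\zeta_j\hat b_j+o(\sqrt G).$$

The function $f_{i_j}$ is non-negative on one side of $\tau_j$ and non-positive on the other, so one half of the window carries mass at least $|\zeta_j|$. There, $|f_{i_j}|\le2\hat\kappa_j+o(1)$ and $|\sigma_{i_j}(s)|\ge(a_j-o(1))|s-\tau_j|$. A density on a half-line that is bounded by $H$ and has mass $\zeta$ has first moment at least $\zeta^2/(2H)$. Consequently,
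$$\zeta_j^2\le\big(4\hat\kappa_j/a_j+o(1)\big)G_j.$$
If $\hat\kappa_j=0$, this gives $\zeta_j=o(\sqrt G)$. If $\hat\kappa_j>0$, set $y_j\doteq a_j\zeta_j/(2\hat\kappa_j)$. The assertion follows as $\sum_jG_j\le G$. ∎

## References

[1] V. Liu, C. Manzie, and P. M. Dower, "Upper and lower bounds for a class of constrained linear time-varying games," arXiv:2503.08310, 2025.

[2] L. S. Pontryagin, "Linear differential games. I, II," *Soviet Math. Dokl.*, vol. 8, 1967.

[3] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[4] E. S. Polovinkin, G. E. Ivanov, M. V. Balashov, R. V. Konstantinov, and A. V. Khorev, "An algorithm for the numerical solution of linear differential games," *Sb. Math.*, vol. 192, 2001.

[5] G. E. Ivanov and E. S. Polovinkin, "On strongly convex linear differential games," *Differential Equations*, vol. 31, 1995.

[6] A. A. Melikyan, "On minimal observations in a game of encounter," *J. Appl. Math. Mech.*, vol. 37, 1973.

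[7] F. L. Chernousko and A. A. Melikyan, *Game Problems of Control and Search*. Nauka, 1978 (in Russian).

[8] S. A. Aleem, C. Nowzari, and G. J. Pappas, "Self-triggered pursuit of a single evader with uncertain information," arXiv:1512.06184, 2015.

[9] D. Maity, "Optimal intermittent sensing for pursuit-evasion games," arXiv:2303.15598, 2023.

[10] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[11] D. Maity, "Efficient communication for pursuit-evasion games with asymmetric information," arXiv:2307.01305, 2023.

[12] Y. Huang and Q. Zhu, "A pursuit-evasion differential game with strategic information acquisition," arXiv:2102.05469, 2021.

[13] A. A. Agrachev, G. Stefani, and P. Zezza, "Strong optimality for a bang-bang trajectory," *SIAM J. Control Optim.*, vol. 41, 2002.

[14] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*. Birkhäuser, 1990.

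[15] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[16] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.
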